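\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\pred}[1]{\operatorname{#1}}
\newcommand{\p}{\pred{p}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{\intercal}

\title{On the Distinguishing Power of\\ Low-Rank Binary Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference can condition efficiently on a binary relation of bounded Boolean rank, and over-symmetric approximations consult a model only on such relations. We ask whether anything about the model is invisible there. Can two Markov logic networks with different latent predicates give the same answers on all low-rank evidence, over domains of every size, and still differ on other evidence? For two classes of networks without hard constraints, we show that they cannot. With two variables per formula and algebraic (e.g., rational) weights, exact agreement up to \emph{Boolean rank three} implies agreement on all evidence. With $k$ variables the bound is $k+1$, provided that each latent atom mentions one or all of the variables of its formula. For networks of link rules over unary attributes, \emph{rank one} suffices, for arbitrary real weights. These ranks are optimal and do not depend on the number of latent predicates. No fixed bound on treewidth has the same property, and no fixed bound on rank has it once hard constraints are allowed.
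\end{abstract}

\section{Introduction}

A Markov logic network (MLN)~\cite{RD} describes distributions over domains of every size with one list of weighted formulas. When each formula has two logical variables, lifted inference answers queries in time polynomial in the domain size~\cite{VdB}. Conditioning on a binary relation, however, is \#P-hard in general~\cite{VdBDavis}.

Van den Broeck and Darwiche~\cite{VdBD} showed that conditioning remains efficient when the relation has bounded \emph{Boolean rank}. They proposed to replace other evidence by a low-rank, \emph{over-symmetric} approximation, and they compared the role of rank to that of treewidth. Evidence of bounded treewidth has since been proved tractable for two-variable models as well~\cite{Kula}. These results concern the cost of restricted evidence. They do not say how much of a model such evidence can \emph{reveal}. Only $2^{O(m)}$ of the $2^{m^2}$ relations on $m$ objects have bounded rank. Suppose that we rewrite a model, or remove some of its latent predicates, and that no answer changes on these few relations. Can an answer change on the others?

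Without latent predicates the question is easy, because the potentials can be read off from very small domains. With latent predicates, it resembles the problem of recognizing a weighted graph from homomorphism counts: the latent classes are the vertices of the unknown graph, and the evidence is the test graph. The family of all test graphs determines a weighted graph up to merging twins~\cite{Lov67,Lov06,CG}. Graphs on $4q^2-q$ vertices determine a block model with $q$ classes~\cite{GKP}, and there are related results for generic parameters~\cite{AMR}. Graphs of bounded treewidth do not suffice~\cite{CFI,Dvorak}, and complete bipartite graphs do not determine graphons in general~\cite[Proposition~9]{CKP}. The rank bounds that follow from the positive results grow with the number of latent classes. We know of no earlier bound that is independent of this number.

Our \emph{first main contribution} is such a bound. Two soft two-variable MLNs with algebraic weights that agree on all evidence of Boolean rank at most three agree on all evidence. For $k$ variables the same holds with rank $k+1$, under a condition on latent atoms that is automatic when they are unary (Theorem~\ref{thm:main}). The proof first shows that duplicating objects, which does not increase the rank, lets us switch individual ground factors off. It then assembles arbitrary evidence from the factors that are left on.

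Our \emph{second main contribution} concerns soft MLNs of \emph{link rules}, such as the two running examples of~\cite{VdBD}. For these we allow all real weights and lower the rank to one (Theorem~\ref{thm:link}). The proof is different, and rests on the finiteness theorem for unit equations.

We also show that rank $k$ is not enough in the first result, and that both results fail if rank is replaced by treewidth or if hard constraints are allowed (Theorem~\ref{thm:sharp}). Thus, of the two tractable kinds of evidence, only one determines these models. All our results are about exact agreement over domains of every size. They do not bound the error of a particular over-symmetric approximation.

\section{Encoding Agreement in Partition Functions}

We begin by turning agreement between two MLNs into an identity between polynomials.

\subsection{Background}

An MLN $\Delta$ is a finite set of weighted quantifier-free formulas without constants, over predicates of positive arity. It is \emph{soft} if all weights are finite real numbers. Over a finite domain, every true grounding of a formula with weight $w$ multiplies the weight of a world by $e^w$. A \emph{hard} formula instead excludes the worlds that violate it.

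The \emph{visible} predicates are one binary predicate $\p$ and any number of unary predicates. All other predicates are \emph{latent}. Two MLNs that we compare have the same visible predicates, while their latent predicates are unrelated. As in~\cite{VdBD}, evidence on $\p$ is a full Boolean $m\times m$ matrix $\mP$. Its \emph{Boolean rank} is the least $r$ for which $\mP=\mathbf{q}_1\mathbf{r}_1^\trans\lor\dots\lor\mathbf{q}_r\mathbf{r}_r^\trans$, that is, the least number of all-one rectangles that cover its ones.

The \emph{label} of an object is the truth assignment to its visible unary atoms, and $u$ denotes a labeling of all objects. Let $Z_\Delta(\mP,u)$ be the total weight of the worlds with relation $\mP$ and labeling $u$, and let $Z_\Delta(\mP)=\sum_u Z_\Delta(\mP,u)$. We say that $\Delta$ and $\Delta'$ \emph{agree on $\mP$} if $\Pr_\Delta(u\,|\,\mP)=\Pr_{\Delta'}(u\,|\,\mP)$ for all $u$, that is, if
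\begin{equation}\label{eq:agree}
Z_\Delta(\mP,u)\,Z_{\Delta'}(\mP)=Z_{\Delta'}(\mP,u)\,Z_\Delta(\mP)\qquad\text{for all }u.
\end{equation}
By the chain rule, this means that they give the same probability to every visible ground atom, given $\mP$ and any visible unary evidence.

\begin{example}\label{ex:flip}
Let $\theta$ abbreviate $\p(X,Y)\land\p(Y,X)\land\neg\p(X,X)\land\neg\p(Y,Y)$. Let $\pred{s}$ be visible and $\pred{h}$ latent. Consider the following two MLNs, each with one formula.
\begin{align*}
1\quad&\theta\land\pred{s}(X)\land\pred{s}(Y)\land(\pred{h}(X)\Leftrightarrow\pred{h}(Y))\\
1\quad&\theta\land\pred{s}(X)\land\pred{s}(Y)\land(\pred{h}(X)\Leftrightarrow\neg\pred{h}(Y))
\end{align*}
They agree whenever the pairs that satisfy $\theta$ form a bipartite graph, by the familiar device of flipping $\pred{h}$ on one side. Section~\ref{s:sharp} shows that they agree on all evidence of rank two, but not of rank three.
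\end{example}

We call an MLN \emph{local} if every latent atom in every formula mentions either a single variable or all variables of that formula. Every two-variable MLN is local. So is every MLN whose latent predicates are unary.

\subsection{Systems of Potentials}

Fix $k\ge2$. An \emph{instance} $G=(\mP,u)$ is a relation together with a labeling, and its rank is the Boolean rank of $\mP$. We write $G[S]$ for its restriction to a set $S$ of objects.

A \emph{system} $H$ has a finite nonempty set $\Omega$ of \emph{types}. For every instance $F$ on at least one and at most $k$ objects, and every assignment $\sigma$ of types to these objects, it has a \emph{potential} $\phi(F,\sigma)\in\mathbb{Q}[t,t^{-1}]$. Potentials are invariant under renaming objects, and they all take the value $1$ at $t=1$. The partition function of $H$ is
\begin{equation}\label{eq:system}
z_H(G)=\E_\sigma\prod_{1\le|S|\le k}\phi(G[S],\sigma|_S),
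\end{equation}
where $\E_\sigma$ is the uniform average over assignments of types to the objects of $G$.

\begin{lemma}\label{lem:encode}
Let $\Delta$ and $\Delta'$ be soft local MLNs with algebraic weights and at most $k$ variables per formula. There is a family of pairs $(H,H')$ of systems with the following property. For every $\mP$, the MLNs agree on $\mP$ if and only if $z_H(\mP,u)=z_{H'}(\mP,u)$ for all $u$ and all pairs in the family.
\end{lemma}

\begin{proof}
Let $b_1,\dots,b_n$ be a basis of the additive group generated by the weights of both MLNs. Each factor $e^w$ is a Laurent monomial in $t_i=e^{b_i}$. The Lindemann--Weierstrass theorem~\cite{Baker} states that the exponentials of $\mathbb{Q}$-linearly independent algebraic numbers are algebraically independent. Hence Equation~\ref{eq:agree} holds for $\mP$ if and only if it holds with $t_1,\dots,t_n$ regarded as indeterminates. This in turn is equivalent to its holding after each substitution $t_i=t^{\nu_i}$ with $\nu\in\mathbb{Z}^n$. We construct one pair of systems for each $\nu$.

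The \emph{support} of a ground atom or formula is the set of objects it mentions. The type of an object $v$ is the assignment to the latent atoms with support $\{v\}$. By locality, a latent atom whose support $S$ has two or more objects occurs only in ground formulas with support $S$. For each $S$, multiply the factors of the true ground formulas with support $S$. If $|S|\ge2$, average the result over the latent atoms with support $S$. This gives a potential that equals $1$ at $t=1$. The partition function of the resulting system is $Z_\Delta(\mP,u)$ divided by the number of assignments to latent atoms.

Treating the visible unary predicates as latent gives a system for $Z_\Delta(\mP)$ in the same way. A product of two partition functions is again a partition function, with pairs of types as types. Thus each side of Equation~\ref{eq:agree} becomes the partition function of a system after division by a constant. The constant is the same on both sides: it is the number of labelings times the numbers of latent assignments of $\Delta$ and of $\Delta'$.
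\end{proof}

\section{Boolean Factorizations as Roles}

\subsection{Roles and Blow-Ups}

A \emph{role} is a triple $(A,B,\kappa)$, where $A,B\subseteq\{1,\dots,k+1\}$ and $\kappa$ is a label. Giving each object $v$ a role $(A_v,B_v,\kappa_v)$ defines an instance, in which $\mP_{vv'}=1$ if and only if $A_v\cap B_{v'}\ne\emptyset$. We call the assignment of roles a \emph{realization} of that instance. An instance has a realization precisely when its rank is at most $k+1$.

On such an instance, the product in Equation~\ref{eq:system} depends only on how many objects of each role have each type. The partition function is therefore a sum of polynomially many terms, and the tractability result of~\cite{VdBD} carries over to local MLNs.

For a vector $N$ of natural numbers, the \emph{blow-up} $G^N$ replaces each object $v$ by $N_v$ copies with the same label. A copy of $v$ is related to a copy of $v'$ if and only if $\mP_{vv'}=1$, also when $v=v'$. Copies can share a role, so blowing up does not increase the rank.

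\subsection{Moving Between Factorizations}

The \emph{canonical role} of an object $v$ with label $\kappa$ is $(\{1\},\{2\},\kappa)$ if $\mP_{vv}=0$, and $(\{1,2\},\{1,2\},\kappa)$ if $\mP_{vv}=1$. It realizes $G[\{v\}]$ and depends on nothing else. An instance on objects $1,\dots,j$ with $j\le k$ also has a \emph{row realization}, with $A_v=\{v\}$ and $B_v=\{v':\mP_{v'v}=1\}$.

\begin{lemma}\label{lem:move}
Let $F$ be an instance on at most $k$ objects, and let $i$ be one of them. There is a sequence of realizations of $F$ that starts with the row realization, changes the role of one object at a time, and ends with $i$ in its canonical role.
\end{lemma}

\begin{proof}
View a realization as $k+1$ slots, where slot $c$ holds the rectangle with rows $\{v:c\in A_v\}$ and columns $\{v:c\in B_v\}$. If the other slots already cover all ones of $F$, then the content of slot $c$ can be replaced by any all-one rectangle. To do so, remove its rows and columns one at a time, and then insert the new ones one at a time. Each step changes one role and realizes $F$.

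Initially each row of $F$ has its own slot, and at least one slot is empty. We can move a row by copying it to an empty slot and then emptying the old slot. By such moves, put row $i$ in slot~1 and leave slot~2 empty. Fill slot~2 with the rectangle $\{v:\mP_{vi}=1\}\times\{i\}$. Finally, remove column $i$ from all slots $c\ge3$. Object $i$ now has its canonical role.
\end{proof}

\begin{example}
For two objects that satisfy the formula $\theta$ of Example~\ref{ex:flip}, the row realization has $(A_1,B_1)=(\{1\},\{2\})$ and $(A_2,B_2)=(\{2\},\{1\})$. Object~1 is already canonical. To make object~2 canonical we exchange the two slots, which takes a third slot.
\end{example}

\section{Distinguishing Power of Bounded Rank}

We can now state our first result. Its hypothesis, like all statements about ``every matrix'' below, ranges over domains of all sizes.

\begin{theorem}\label{thm:main}
Let $k\ge2$, and let $\Delta$ and $\Delta'$ be soft local MLNs with algebraic weights and at most $k$ variables per formula. If they agree on every matrix of Boolean rank at most $k+1$, then they agree on every matrix.
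\end{theorem}

By Lemma~\ref{lem:encode}, it suffices to show that two systems with equal partition functions on instances of rank at most $k+1$ have equal partition functions on all instances. The usual gadget constructions for homomorphism counts do not apply directly. They need sparse graphs of large rank, and they assume that unrelated objects do not interact. The first step of the proof removes both obstacles.

\subsection{Untying the Ground Factors}

Give each set $S$ of objects its own indeterminate $t_S$, and define
\[
\hat z_H(G)=\E_\sigma\prod_{1\le|S|\le k}\phi(G[S],\sigma|_S)(t_S).
\]
Setting $t_S=1$ switches off the factor of $S$.

\begin{lemma}\label{lem:untie}
If $z_H$ and $z_{H'}$ are equal on all blow-ups of $G$, then $\hat z_H(G)=\hat z_{H'}(G)$.
\end{lemma}

The proof uses two classical tools. One is the orbit-counting argument behind Lucas's theorem, which is also standard in modular homomorphism counting~\cite{FJ}. The other is Kronecker substitution.

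\begin{example}
The polynomial $\sum_j\binom mj t^{j(m-j)}$ counts the cuts of a clique. Let $m=N_1+N_2+N_3$, where the $N_v$ are powers of a prime $\ell$. Modulo $\ell$, the polynomial equals $2(1+t_{12}t_{13}+t_{12}t_{23}+t_{13}t_{23})$ with $t_{vv'}=t^{N_vN_{v'}}$. This counts the cuts of a triangle, and the three edges can be told apart when the $N_v$ are far apart.
\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:untie}]
Replace $t$ by $t^{k!}$ in all potentials, which affects neither the hypothesis nor the conclusion. Let the objects of $G$ be $1,\dots,m$. Fix a prime $\ell>k$ that divides neither number of types and no denominator of a coefficient of a potential. We prove the conclusion modulo $\ell$. This suffices, since only finitely many primes are excluded.

\emph{Reduction modulo $\ell$.} Call a power of $\ell$ \emph{admissible} if it is congruent to $1$ modulo $k!(\ell-1)$. There are infinitely many admissible numbers, because $\ell$ is coprime to $k!(\ell-1)$. Let every $N_v$ be admissible. The group $\prod_v\mathbb{Z}/N_v\mathbb{Z}$ acts on the type assignments of $G^N$ by rotating the copies of each object, and it preserves the product of potentials. Every orbit that is not a fixed point has size divisible by $\ell$. A fixed point gives all copies of $v$ the same type $\sigma_v$. Moreover $|\Omega|^{N_v}\equiv|\Omega| \pmod \ell$. Therefore, over $\F_\ell$,
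\begin{equation}\label{eq:fixed}
z_H(G^N)=\E_{\sigma\in\Omega^m}\prod_{d}\phi_{d,\sigma}(t)^{\binom Nd},
\qquad\text{where}\quad\binom Nd=\prod_v\binom{N_v}{d_v}.
\end{equation}
Here $d$ ranges over the vectors in $\mathbb{N}^m$ whose sum is between $1$ and $k$, and $\phi_{d,\sigma}$ is the potential of $G^d$ when the copies of $v$ have type $\sigma_v$.

\emph{Separating the exponents.} Expand $k!\binom Nd=\sum_\alpha c_{d\alpha}N^\alpha$ into monomials in $N_1,\dots,N_m$. The coefficients $c_{d\alpha}$ are integers. If $c_{d\alpha}\ne0$, then $\alpha\le d$, and $\alpha$ has the same nonzero coordinates as $d$. Furthermore $\sum_\alpha c_{d\alpha}=k!\binom{\one}{d}$, where $\binom{\one}{d}$ is $1$ if $d$ is a 0/1 vector and $0$ otherwise. Admissibility gives $\binom Nd\equiv\binom{\one}{d}\pmod{\ell-1}$.

A potential is nonzero modulo $\ell$, since its value at $1$ is $1$. Its lowest exponent is a multiple of $k!$, and every series in $1+t\F_\ell[[t]]$ has a $k!$-th root. We can thus write $\phi_{d,\sigma}=\gamma_{d,\sigma}\psi_{d,\sigma}^{k!}$, with $\gamma_{d,\sigma}\in\F_\ell^*$ and $\psi_{d,\sigma}$ a nonzero Laurent series over $\F_\ell$. As $N^\alpha$ is a power of $\ell$, we have $\psi_{d,\sigma}(t)^{N^\alpha}=\psi_{d,\sigma}(t^{N^\alpha})$. Introduce an indeterminate $x_\alpha$ for each $\alpha\in\mathbb{N}^m$ whose sum is between $1$ and $k$, and let
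\begin{equation}\label{eq:series}
\Psi_H(x)=\E_{\sigma\in\Omega^m}\prod_d\Big(\gamma_{d,\sigma}^{\binom{\one}{d}}\prod_\alpha\psi_{d,\sigma}(x_\alpha)^{c_{d\alpha}}\Big).
\end{equation}
This is a formal power series divided by a monomial, and it does not depend on $N$. By Equation~\ref{eq:fixed}, substituting $x_\alpha=t^{N^\alpha}$ turns it into $z_H(G^N)$. Hence $\Psi_H-\Psi_{H'}$ vanishes under each such substitution.

We claim that $\Psi_H=\Psi_{H'}$. If not, multiply the difference by a monomial to obtain a nonzero power series $\Psi$. Take $N_v=M^{(k+1)^{v-1}}$ with $M$ admissible. Then $N^\alpha=M^{j(\alpha)}$, where the integers $j(\alpha)=\sum_v\alpha_v(k+1)^{v-1}$ are distinct. Let $x^\beta$ be the lexicographically least monomial of $\Psi$, where variables with larger $j(\alpha)$ are compared first, and let $|\beta|$ be its total degree. Any other monomial of $\Psi$ first differs from $x^\beta$ by having a larger exponent at some $x_\alpha$. After the substitution, its degree in $t$ exceeds that of $x^\beta$ by at least $M^{j(\alpha)}-|\beta|M^{j(\alpha)-1}$. For $M>|\beta|$ this is positive, so nothing cancels the image of $x^\beta$. This contradiction proves the claim.

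\emph{Specializing.} In Equation~\ref{eq:series}, substitute $x_\alpha=t_S$, where $S$ is the set of nonzero coordinates of $\alpha$. The factor of $d$ becomes $\phi_{d,\sigma}(t_S)^{\binom{\one}{d}}$, where $S$ is now the set of nonzero coordinates of $d$. Only the 0/1 vectors $d$ contribute, and $\Psi_H$ becomes $\hat z_H(G)$. The same holds for $H'$.
\end{proof}

\subsection{Rewiring Low-Rank Evidence}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:encode} and the next lemma. The series--parallel gadget in its proof adapts the contractors of Lov\'asz and Szegedy~\cite{LS}. Here it is used to carry a type from one role to another.

\begin{lemma}\label{lem:rewire}
If $z_H$ and $z_{H'}$ are equal on all instances of rank at most $k+1$, then they are equal on all instances.
\end{lemma}

\begin{proof}
It suffices to prove equality at an arbitrary real point $t=\tau>0$. From now on all potentials are evaluated at $\tau$.

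A \emph{network} is a finite set of objects with roles, together with a family of \emph{active} sets of one to $k$ objects. Its \emph{value} in a system is the average in Equation~\ref{eq:system}, with the product restricted to the active sets. The roles define an instance whose blow-ups all have rank at most $k+1$. Apply Lemma~\ref{lem:untie} to this instance, and set $t_S=\tau$ for active sets and $t_S=1$ for the others. This shows that \emph{every network has the same value in $H$ and in $H'$}. The same is then true of real linear combinations of networks.

Networks can be glued by identifying objects with equal roles, leaving all new sets inactive. Gluing does not change the potential of an active set, because the instance on that set is determined by its roles.

\emph{Gadgets.} A \emph{gadget from role $\rho$ to role $\rho'$} is a linear combination of networks with two distinct terminals, of roles $\rho$ and $\rho'$, in which every active set contains a non-terminal. Fixing the types $a,a'$ of the terminals and averaging over the other objects gives a matrix $K(a,a')$. We regard it as the operator $(Kf)(a)=\E_{a'}K(a,a')f(a')$. Gluing gadgets in parallel multiplies their matrices entrywise. Gluing them in series composes their operators. Exchanging the terminals transposes the matrix.

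Let $F$ be an instance on $j$ objects, where $2\le j\le k$, and let $i$ be one of them. Let $f_a:\Omega^{j-1}\to\R$ be the potential of $F$ with the type of $i$ fixed to $a$. Let $\Pi_{F,i}$ be the orthogonal projection of $\R^\Omega$ onto the functions of $a$ that depend only on $f_a$. Applying $\Pi_{F,i}$ to the $i$-th argument of the potential of $F$ leaves that potential unchanged.

Suppose that two realizations of $F$ coincide outside $i$, and give $i$ the roles $\rho$ and $\rho'$, which may be equal. We claim that one gadget from $\rho$ to $\rho'$ has operator $\Pi_{F,i}$ in both systems, where each system has its own projection. Take terminals $x,x'$ and a set $T$ of $j-1$ objects with the common roles. Activate $T\cup\{x\}$ and $T\cup\{x'\}$. The resulting matrix is $\langle f_a,f_{a'}\rangle=\E_b f_a(b)f_{a'}(b)$. Add the network that consists of the two terminals alone, and glue $n$ copies of this sum in parallel, where $n$ is at least the number of types of either system. We obtain
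\[
K(a,a')=(1+\langle f_a,f_{a'}\rangle)^n .
\]
This is the Gram matrix of the vectors $(1,f_a)^{\otimes n}$. It is symmetric and positive semidefinite, and its range consists of the polynomials of degree at most $n$ in $f_a$. By interpolation, this is the range of $\Pi_{F,i}$.

Alternating this gadget with its reversal gives a gadget from $\rho$ to $\rho'$ for each odd power of $K$. Choose an odd polynomial $g$ that equals $1$ at every positive eigenvalue of $K$ in either system. Then $g(K)=\Pi_{F,i}$ in both systems, which proves the claim.

Now follow the sequence of Lemma~\ref{lem:move} backwards. Start with a gadget of the claim for two equal realizations, and append one in series for each step that changes the role of $i$. Since $\Pi_{F,i}$ is idempotent, the result is a gadget $W_{F,i}$ with operator $\Pi_{F,i}$. It leads from the canonical role of $i$ to its role in the row realization.

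\emph{Assembly.} Let $G$ be any instance. Give each of its objects $v$ its canonical role, and activate $\{v\}$. For each set $S$ with $2\le|S|\le k$, add fresh objects $v^S$ for $v\in S$. Give them the row realization of $G[S]$, and activate the single set $\{v^S:v\in S\}$. Join $v$ to $v^S$ by the gadget $W_{G[S],v}$.

Averaging over the objects added for $S$ applies $\Pi_{G[S],v}$ to the argument $v$ of the potential of $G[S]$, for every $v\in S$. The result is that same potential, evaluated at the types of the original objects. This linear combination of networks therefore has value $z_H(G)$ in $H$ and value $z_{H'}(G)$ in $H'$. The two values are equal.
\end{proof}

The proof has two further consequences. First, algebraicity was used only to make the numbers $e^{b_i}$ algebraically independent. For arbitrary real weights, the numbers $e^{\beta b_i}$ are algebraically independent for all but countably many $\beta$, because a nonzero exponential sum in $\beta$ has countably many zeros. Theorem~\ref{thm:main} thus holds for any pair of soft local MLNs after multiplying their weights by any $\beta$ outside a countable set.

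Second, a two-variable MLN remains local when $\p$ itself is treated as latent. In Lemma~\ref{lem:encode} we may then replace $Z_\Delta(\mP)$ by the partition function without evidence. Hence two soft two-variable MLNs with algebraic weights that assign equal \emph{probabilities} to all instances of rank at most three define the same distribution over the visible predicates.

\section{Link Rules and Rank-One Evidence}

A \emph{link-rule MLN} is a soft MLN in which all predicates except $\p$ are unary. Each formula either has one variable and does not mention $\p$, or has the form $\p(X,Y)\Rightarrow\varphi(X,Y)$, where $\varphi$ is a Boolean combination of unary atoms. The peer-to-peer and hierarchical web models of~\cite{VdBD} can be written in this form. For such models, the outer products $\mathbf{q}\mathbf{r}^\trans$ are already enough.

\begin{theorem}\label{thm:link}
If two link-rule MLNs with arbitrary real weights agree on every matrix of Boolean rank at most one, then they agree on every matrix.
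\end{theorem}

Rank zero is clearly insufficient, as it contains no links. The weights may now satisfy algebraic relations, so Lemma~\ref{lem:untie} is not available. We use the following result in its place.

\begin{lemma}[Unit equations~\cite{ESS}]\label{lem:unit}
Let $U$ be a finitely generated subgroup of $\mathbb{C}^*$ and let $n\ge2$. Up to a common factor, the equation $u_1+\dots+u_n=0$ has finitely many solutions in $U$ for which no nonempty proper subsum vanishes.
\end{lemma}

We write $[\xi]$ for the unit mass at $\xi\in\R^d$. The finitely supported signed measures form an integral domain under $[\xi][\xi']=[\xi+\xi']$. We will also use the standard fact that, over a field of characteristic zero, the sequences $(x^a\mu^x)_{x\ge1}$ with $a\in\mathbb{N}$ and $\mu\ne0$ are linearly independent.

\subsection{Complete Bipartite Evidence}

A \emph{kernel} $\K=(L,\xi,\eta)$ consists of a real $I\times J$ matrix $L$ with distinct rows and distinct columns, and vectors $\xi\in\R^I$ and $\eta\in\R^J$. Kernels are \emph{isomorphic} if they differ by renaming rows and renaming columns. For $x,y\ge1$, let
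\[
T_\K(x,y)=\sum_{i_1,\dots,i_x\in I}\ \sum_{j_1,\dots,j_y\in J}\exp\Big(\sum_v\xi_{i_v}+\sum_{v'}\eta_{j_{v'}}+\sum_{v,v'}L_{i_vj_{v'}}\Big).
\]

\begin{lemma}\label{lem:indep}
The functions $T_\K$ of pairwise non-isomorphic kernels are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $\sum_\K c_\K T_\K=0$ is a nonempty finite relation with all $c_\K\ne0$. Let $d$ be the largest number of columns that occurs. For each kernel, with rows $L_i$, define the measures
\[
\mu_\K=\sum_i e^{\xi_i}[L_i]\qquad\text{and}\qquad\nu_{\K,x}=[\eta]\,\mu_\K^x .
\]
With $f(\zeta)=\sum_je^{\zeta_j}$, we have $T_\K(x,y)=\sum_\zeta\nu_{\K,x}(\zeta)f(\zeta)^y$. Letting $y$ vary shows that
\begin{equation}\label{eq:level}
\sum_\K c_\K\,\nu_{\K,x}\big(f^{-1}(s)\big)=0\qquad\text{for all }x\ge1\text{ and }s>0 .
\end{equation}

Let $\Gamma$ be the additive group generated by the entries of all the matrices $L$ and vectors $\eta$. Apply Lemma~\ref{lem:unit} to $\pm e^\Gamma$. It gives a finite set $D\ni0$ such that $\gamma-\gamma'\in D$ whenever $\pm e^\gamma$ and $\pm e^{\gamma'}$ are two terms of a minimal vanishing sum of at most $2d$ elements of $\pm e^\Gamma$. Call $\zeta\in\Gamma^d$ \emph{generic} if $\zeta_j-\zeta_{j'}\notin D$ for all $j\ne j'$.

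Let $\zeta$ be generic, and let $f(\zeta')=f(\zeta)$ for some $\zeta'\in\Gamma^{d'}$ with $d'\le d$. Split $f(\zeta)-f(\zeta')$ into minimal vanishing sums. By positivity, each of them has a term from $\zeta$ and a term from $\zeta'$. By genericity, it has only one term from $\zeta$. There are thus exactly $d$ sums. It follows that $d'=d$, and that $\zeta'$ is a permutation of $\zeta$. By Equation~\ref{eq:level}, the measure
\[
E_x=\sum_{\K\text{ with $d$ columns}}c_\K\sum_{\pi\in S_d}\pi\nu_{\K,x}
\]
on $\Gamma^d$ vanishes at all generic points. Here $\pi$ acts by permuting coordinates.

Let $\partial_{jj'}$ multiply a measure pointwise by $\zeta_j-\zeta_{j'}$. This is a derivation of the ring of measures, and it extends to the field of fractions. The operator $\mathcal{D}=\prod_{j\ne j'}\prod_{\delta\in D}(\partial_{jj'}-\delta)$ removes all mass at non-generic points, so $\mathcal{D}E_x=0$.

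Collect terms to write $E_x=\sum_\mu g_\mu\mu^x$, where $\mu$ ranges over the distinct measures $\pi\mu_\K$. The coefficient $g_\mu$ is the sum of $c_\K[\pi\eta]$ over the pairs $(\K,\pi)$ with $\pi\mu_\K=\mu$. By the product rule, $\mathcal{D}(g_\mu\mu^x)=R_\mu(x)\mu^x$ for a polynomial $R_\mu$ over the field of fractions. Its coefficient of $x^{d(d-1)|D|}$ is
\[
g_\mu\prod_{j\ne j'}\big(\partial_{jj'}\mu/\mu\big)^{|D|}.
\]
Each $\partial_{jj'}\mu$ is nonzero, because columns $j$ and $j'$ differ in some row. Independence of the sequences $x^a\mu^x$ now gives $g_\mu=0$ for all $\mu$.

The pair $(\pi\mu_\K,\pi\eta)$ determines $\K$ up to isomorphism. For a kernel $\K$ with $d$ columns, the mass of $g_{\mu_\K}$ at $\eta$ is therefore a positive multiple of $c_\K$. This contradicts $c_\K\ne0$.
\end{proof}

\subsection{Matching Senders with Receivers}

Complete bipartite evidence shows how types behave as senders of links and how they behave as receivers. It does not show which two behaviors belong to the same type. For this we let the supports of $\mathbf{q}$ and $\mathbf{r}$ overlap.

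\begin{proof}[Proof of Theorem~\ref{thm:link}]
Let a type be a pair of truth assignments, one to all unary predicates of $\Delta$ and one to all unary predicates of $\Delta'$. For an ordered pair of types, record minus the total weight of the rules of both MLNs that a link between them would violate. Delete repeated rows and repeated columns from this table to obtain an $I\times J$ matrix $L$. Each type has a row $i\in I$ and a column $j\in J$. Up to a factor common to both sides, the left side of Equation~\ref{eq:agree} is
\begin{equation}\label{eq:link}
\sum_{(i_v,j_v)_v}\ \prod_v\Lambda^{u_v}_{i_vj_v}\ \exp\Big(\sum_{\mP_{vv'}=1}L_{i_vj_{v'}}\Big).
\end{equation}
Here $\Lambda^\kappa_{ij}\ge0$ is the sum, over the types with row $i$ and column $j$ whose first component has label $\kappa$, of the factor contributed by the one-variable formulas. The right side has the same form, with matrices $\tilde\Lambda^\kappa$ defined by the second component.

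Let $\mathcal{A}$ be the group of pairs of a row permutation and a column permutation that together preserve $L$. It suffices to find $g\in\mathcal{A}$ with $g\Lambda^\kappa=\tilde\Lambda^\kappa$ for all $\kappa$, since the two sides then agree for every $\mP$ and $u$. For a positive vector $s$, put $\Lambda=\sum_\kappa s_\kappa\Lambda^\kappa$ and $\tilde\Lambda=\sum_\kappa s_\kappa\tilde\Lambda^\kappa$. We will find, for each $s$, some $g\in\mathcal{A}$ with $g\Lambda=\tilde\Lambda$. This is enough: for fixed $g$ the condition is linear in $s$, and finitely many proper subspaces cannot cover the positive orthant.

Multiply Equation~\ref{eq:agree} by $\prod_vs_{u_v}$ and sum over $u$. This replaces each $\Lambda^{u_v}$ in Expression~\ref{eq:link} by $\Lambda$, and likewise on the right side. The row and column sums of $\Lambda$ are positive. Let $\xi_0$ and $\eta_0$ be their vectors of logarithms.

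Consider $\mP=\mathbf{q}\mathbf{r}^\trans$ with $x$ objects only in $\mathbf{q}$, with $y$ objects only in $\mathbf{r}$, and with $n$ objects in both. Fix $(i_v,j_v)$ for these last $n$ objects. Let $a=\sum_v\mathbf{e}_{i_v}$ and $b=\sum_v\mathbf{e}_{j_v}$ be the corresponding sums of unit vectors. Summing over the other objects gives $T_\K(x,y)$ for the kernel $\K=(L,\ \xi_0+Lb,\ \eta_0+L^\trans a)$. The left side is therefore $\sum_{\xi,\eta}\omega_n(\xi,\eta)\,T_{(L,\xi,\eta)}(x,y)$, where
\[
\omega_n=\sum_{(i_v,j_v)_{v\le n}}\Big(\prod_v\Lambda_{i_vj_v}\Big)\,e^{a^\trans Lb}\,\big[(\xi_0+Lb,\ \eta_0+L^\trans a)\big].
\]
Two kernels with matrix $L$ are isomorphic precisely when their pairs $(\xi,\eta)$ lie in one $\mathcal{A}$-orbit. By Lemma~\ref{lem:indep}, $\omega_n$ and its counterpart $\tilde\omega_n$ give equal mass to each orbit. That is,
\begin{equation}\label{eq:orbit}
\sum_{g\in\mathcal{A}}g\omega_n=\sum_{g\in\mathcal{A}}g\tilde\omega_n\qquad\text{for all }n\ge1.
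\end{equation}

We next remove the factor $e^{a^\trans Lb}$. Let $L^+$ be the Moore--Penrose inverse of $L$. The form $C(\xi,\eta)=\eta^\trans L^+\xi$ is invariant under $\mathcal{A}$, since permutation matrices are orthogonal. From $LL^+L=L$ we get
\[
C(\xi_0+Lb,\ \eta_0+L^\trans a)=C(\xi_0,\eta_0)+C(Lb,\eta_0)+C(\xi_0,L^\trans a)+a^\trans Lb .
\]
Multiplying $\omega_n$ pointwise by $e^{-C}$ thus turns it into $e^{-C(\xi_0,\eta_0)}[(\xi_0,\eta_0)]\,\gamma^n$, where
\[
\gamma=\sum_{i,j}\Lambda_{ij}\,e^{-C(L\mathbf{e}_j,\,\eta_0)-C(\xi_0,\,L^\trans\mathbf{e}_i)}\,\big[(L\mathbf{e}_j,\ L^\trans\mathbf{e}_i)\big].
\]
The points $(L\mathbf{e}_j,L^\trans\mathbf{e}_i)$ are distinct, so the triple $(\xi_0,\eta_0,\gamma)$ determines $\Lambda$. Applying $g\in\mathcal{A}$ to this triple gives the triple of $g\Lambda$.

After multiplication by $e^{-C}$, Equation~\ref{eq:orbit} reads
\[
e^{-C(\xi_0,\eta_0)}\sum_{g}[g(\xi_0,\eta_0)]\,(g\gamma)^n
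=e^{-C(\tilde\xi_0,\tilde\eta_0)}\sum_{g}[g(\tilde\xi_0,\tilde\eta_0)]\,(g\tilde\gamma)^n .
\]
Geometric sequences with distinct nonzero ratios are independent, so $\tilde\gamma^n$ has the same coefficient on both sides. On the right, this coefficient has positive mass at $(\tilde\xi_0,\tilde\eta_0)$. Hence some $g$ satisfies both $g\gamma=\tilde\gamma$ and $g(\xi_0,\eta_0)=(\tilde\xi_0,\tilde\eta_0)$. For this $g$ we have $g\Lambda=\tilde\Lambda$.
\end{proof}

\section{Sharpness}\label{s:sharp}

The two theorems raise the following questions.
\begin{description}
\item[Q1] Can the rank in Theorem~\ref{thm:main} be lowered to $k$?
\item[Q2] Does evidence of bounded treewidth determine a model in the same way?
\item[Q3] Can hard constraints be allowed?
\end{description}
All three answers are negative. The treewidth of $\mP$ is that of the undirected graph of its ones.

\begin{theorem}\label{thm:sharp}
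In each of the following cases, there are two MLNs with one formula each and only unary latent predicates that agree on all the stated evidence, but not on all evidence.
\begin{enumerate}
\item[(a)] For every $k\ge2$: formulas with $k$ variables and weight $1$, and evidence of Boolean rank at most $k$.
\item[(b)] For every $r\ge1$: link rules with weight $1$, and evidence of treewidth at most $r$.
\item[(c)] For every $r\ge1$: hard link rules, and evidence of Boolean rank at most $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
To answer \textbf{Q1}, we extend Example~\ref{ex:flip}. Write $X=X_1$ and $Y=X_2$. Let $\theta(X_1,\dots,X_k)$ state that the matrix $(\p(X_i,X_j))_{i,j}$ is the permutation matrix that exchanges $1$ and $2$ and fixes the other indices. Use this $\theta$ in both formulas of the example.

Suppose that $\mP$ has rank at most $k$, with sets $A_v,B_v\subseteq\{1,\dots,k\}$. On a tuple $(v_1,\dots,v_k)$ that satisfies $\theta$, a rectangle covers at most one of the $k$ ones. Each of the $k$ rectangles therefore restricts to exactly one cell, and these cells are distinct. It follows that $A_{v_1}=B_{v_2}=\{c\}$ and $A_{v_2}=B_{v_1}=\{c'\}$ for some $c\ne c'$. Flip $\pred{h}$ on all objects $v$ for which $A_v$ and $B_v$ are singletons and the element of $A_v$ is the smaller one. This flips exactly one of $v_1,v_2$ in every such tuple. It is a weight-preserving bijection between the worlds of the two MLNs, so they agree on $\mP$.

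Now take three objects that are linked to each other in both directions and have no loops, and $k-2$ further objects that have only loops. Let $y=e^{2(k-2)!}$. When $\pred{s}$ is false everywhere, the two MLNs have the same $Z(\mP,u)$. When $\pred{s}$ is true everywhere, the values are $2^{k-2}(2y^3+6y)$ and $2^{k-2}(2+6y^2)$. They differ by $2^{k-1}(y-1)^3\ne0$, so the MLNs disagree.

For the other two questions, let $K$ be a simple graph on $2^n$ vertices. Let $\Delta_K$ have the single rule
\[
w\quad\p(X,Y)\land\pred{s}(X)\land\pred{s}(Y)\Rightarrow E_K(X,Y),
\]
where $n$ latent unary predicates encode a vertex of $K$, and $E_K$ says that the vertices of $X$ and $Y$ are adjacent. Let $\epsilon=e^{-w}$, with $\epsilon=0$ for a hard rule. Let $S$ be the set where $\pred{s}$ holds, and let $\mP[S]$ be the set of links inside $S$. Then
\begin{equation}\label{eq:hom}
\frac{\Pr(S\,|\,\mP)}{\Pr(\emptyset\,|\,\mP)}
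=\sum_{F\subseteq\mP[S]}\epsilon^{|\mP[S]|-|F|}(1-\epsilon)^{|F|}\,h(F,K),
\end{equation}
where $h(F,K)$ is the probability that a uniformly random map to $K$ sends every link of $F$ to an edge. Two such MLNs agree on $\mP$ if and only if these ratios are equal for all $S$.

To answer \textbf{Q2}, we use the fact that for every $r$ there are non-isomorphic graphs $K,K'$ with equally many homomorphisms from every graph of treewidth at most $r$~\cite{CFI,Dvorak}. They have equally many vertices. Adding isolated vertices to both preserves these properties and makes the number a power of two. By Equation~\ref{eq:hom}, $\Delta_K$ and $\Delta_{K'}$ with $w=1$ agree on evidence of treewidth at most $r$. Since $K$ and $K'$ are not isomorphic, some graph $F$ has $h(F,K)\ne h(F,K')$~\cite{Lov67}. Choose one with the fewest edges, let $\mP$ be an orientation of it, and let $S$ contain all objects. The two sums in Equation~\ref{eq:hom} then differ in exactly one term.

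To answer \textbf{Q3}, let $N>4r$ be a power of two. Let $K$ be a cycle of length $2N$, and let $K'$ be two disjoint cycles of length $N$. With $\epsilon=0$, the ratio in Equation~\ref{eq:hom} is $h(\mP[S],K)$. Suppose that $\mP$ has rank at most $r$. If $\mP[S]$ has a loop, both ratios are zero. Otherwise its links form a union of at most $r$ complete bipartite graphs. A homomorphism to a cycle sends each of these to at most four vertices.

A homomorphism from a connected component to a cycle of length $M\ge N$ therefore misses a vertex, and lifts to the infinite path $\mathbb{Z}$. The number of such homomorphisms is $M$ times the number of homomorphisms to $\mathbb{Z}$ that send a fixed vertex to $0$. Hence $K$ and $K'$ receive equally many, and the MLNs agree on $\mP$. They disagree on a cycle of length $N$. All its homomorphisms to $K$ lift, while it has additional homomorphisms that wind around a cycle of $K'$.
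\end{proof}

By Theorem~\ref{thm:link}, every pair in part~(b) is distinguished by some evidence of rank one, however large $r$ is.

\section{Conclusions}

We proved that low-rank evidence determines the answers of two classes of soft MLNs on all evidence. For local MLNs with $k$ variables and algebraic weights, the required rank is exactly $k+1$. For link rules with arbitrary real weights, it is one. Within these classes, a change to a model that alters any answer also alters an answer on evidence for which lifted inference is polynomial. Evidence of bounded treewidth gives no such guarantee. This makes precise one way in which the two parameters compared in~\cite{VdBD} differ.

Several questions remain open. We do not know whether Theorem~\ref{thm:main} holds for all real weights, or for latent relations that violate locality. Our proof also uses extremely large domains. Theorem~\ref{thm:sharp}(b) shows that the domain size must depend on the model, and it would be interesting to know whether a size polynomial in the number of types is enough. A quantitative version, in which near agreement on low-rank evidence bounds the disagreement elsewhere, would bear directly on learning from over-symmetric evidence.

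\end{document}
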